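\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Compression and the approximate orthogonal tensor diagonalization]{A sharp bound on the effect of compression on the approximate orthogonal tensor diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A69, 65F99, 47B10, 60B20}
\keywords{Tensor diagonalization, HOSVD, multilinear rank, volume sampling, 2-summing norm}

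\begin{abstract}
The approximate diagonalization of a real tensor of order $d\geq3$ maximizes the sum of squares of the diagonal entries over orthogonal transformations in all modes. We ask whether a tensor of deficient multilinear rank may first be replaced by the core of its compact higher-order SVD. In contrast to the matrix case, this can lower the maximum. We prove that the core always retains at least the fraction $64/(9\pi^2)\approx0.72$ of it. Examples with unequal mode ranks show that this constant is the best possible for every $d\geq3$. More generally, we find the best constant when the number of diagonal entries is a given integer multiple of the smallest mode rank. A sampling algorithm meets these bounds in expectation. As a consequence, over the reals, the best constant in Tomczak-Jaegermann's theorem on computing the 2-summing norm with few vectors is $3\pi/8$.
\end{abstract}

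\maketitle

\section{Introduction}

A matrix of rank $r$ has $r$ nonzero singular values, and they do not change when the matrix is restricted to its row and column spaces. We examine what remains of this fact for the SVD-like tensor decomposition
\begin{equation}\label{decomp}
\calA=\calS\times_1U_1\times_2U_2\cdots\times_dU_d,
\end{equation}
in which the orthogonal matrices $U_1,\ldots,U_d$ are chosen to maximize $\|\diag(\calS)\|^2$, the sum of squares of the diagonal entries of $\calS$. We denote the maximum by $F(\calA)$.

Jacobi-type algorithms for this problem were developed by Moravitz Martin and Van Loan~\cite{MMVL08} and by Begovi\'{c} Kova\v{c}~\cite{BK21}. The latter paper uses the higher-order SVD (HOSVD)~\cite{HOSVD} as an initialization, and it forms low-rank approximations from the largest diagonal entries of $\calS$. The relation of~\eqref{decomp} to orthogonal low-rank approximation is treated by Chen and Saad~\cite{CS09}, and an approximation algorithm with size-dependent guarantees is given by Yang~\cite{Yang}. Some properties of the matrix SVD are known to fail. For example, the optimal decomposition of a symmetric tensor need not be symmetric~\cite{LUC19,MK19}.

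If $\calA$ has multilinear rank $(r_1,\ldots,r_d)$, its compact HOSVD represents it exactly by a core $\calC$ of size $r_1\times\cdots\times r_d$. For an unconstrained low-rank approximation it is customary to work with this smaller tensor~\cite{BA98}. Nothing is lost there, because the factors can be projected onto the ranges of the matricizations. Such a projection does not preserve orthogonality. This leads to our question.
\begin{quote}
How much of the optimal diagonal can be lost if $\calA$ is compressed to $\calC$ before it is diagonalized?
\end{quote}

In this paper we show that a loss does occur, and we determine its worst case. Every nonzero real tensor of order $d\geq3$ satisfies
\begin{equation}\label{main}
\frac{64}{9\pi^2}\,F(\calA)\leq F(\calC)\leq F(\calA),
\end{equation}
and for no $d\geq3$ can the constant be increased. The diagonal of $\calC$ has $r=\min_mr_m$ entries. If the compression leaves room for $\kappa r$ entries, where $\kappa$ is a positive integer, the best constant becomes $\alpha_\kappa^2$, with
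\begin{equation}\label{alpha}
\alpha_\kappa=\frac2\pi\int_0^1\sqrt{\frac{(1-p)(1-p/\kappa)}{p}}\,dp.
\end{equation}
Here $\alpha_1=8/(3\pi)$, $\alpha_2^2\approx0.87$, and $\alpha_\kappa^2=1-1/(4\kappa)+O(\kappa^{-2})$. The constants are approached by $n\times\cdots\times n$ tensors of multilinear rank $(r,n,\ldots,n)$, as $r$ and $n$ grow. When all mode ranks are equal, we show that a loss can still occur, but we do not determine its worst case.

The closest earlier result comes from Banach space theory. Tomczak-Jaegermann proved that the 2-summing norm of an operator of rank $r$ can be computed with $r$ vectors, up to the factor $\sqrt2$; see~\cite{TJ79,TJ89}. Applied to one mode of $\calA$, her theorem gives~\eqref{main} with the constant $1/2$. To our knowledge, the optimal factor in her theorem has not been determined before. Our results show that, for real spaces, it equals $3\pi/8\approx1.178$.

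The number $8/(3\pi)$ is the limiting mean singular value of a normalized square Gaussian matrix. For this reason it also appears in the discrimination of random quantum states~\cite{Mon07} and in the Gaussian rounding of Bandeira, Kennedy and Singer~\cite{BKS16}. Our problem does not allow Gaussian combinations, since we must select a few vectors from a given list. The main step is to show that, for any list, volume sampling does at least as well as the Gaussian limit.

Section~\ref{sec:agm} formulates the problem and gives the sampling algorithm. Section~\ref{sec:res} contains the proofs of the bound and of its sharpness, and the consequence for 2-summing norms. Two explicit examples are given in Section~\ref{sec:ex}, and symmetric tensors are considered in Section~\ref{sec:sym}.

\section{Compression of the orthogonal tensor decomposition}\label{sec:agm}

\subsection{Preliminaries and notation}

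Our notation follows~\cite{KB09}. All tensors are real and have order $d\geq3$. A tensor $\calA\in\RR^{n_1\times\cdots\times n_d}$ is identified with the multilinear form
$$\calA(x_1,\ldots,x_d)=\calA\times_1x_1^T\cdots\times_dx_d^T.$$
Its \emph{mode ranks} $r_m$ are the ranks of the matricizations $A_{(m)}$, and together they form its \emph{multilinear rank}. For $\calA\neq0$, the \emph{compact HOSVD} is a factorization
\begin{equation}\label{hosvd}
\calA=\calC\times_1Z_1\cdots\times_dZ_d,\qquad \calC\in\RR^{r_1\times\cdots\times r_d},
\end{equation}
where the columns of $Z_m$ form an orthonormal basis of the range of $A_{(m)}$. The particular choice of these bases will not matter. We set
$$n=\min_mn_m,\qquad r=\min_mr_m,$$
and we order the modes so that $r=r_1$.

The Euclidean and Frobenius norms are written as $\|\cdot\|$. For an index set $J$, the matrix $B_J$ consists of the columns of $B$ indexed by $J$. A \emph{contraction} is a matrix of spectral norm at most one. The \emph{nuclear norm} is $\|Z\|_*=\tr (ZZ^T)^{1/2}$. It satisfies
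\begin{equation}\label{duality}
\langle U,Z\rangle=\tr(U^TZ)\leq\|Z\|_*\quad\text{for every contraction }U.
\end{equation}
Let $Z$ have at least as many rows as columns, with thin SVD $Z=P\Sigma Q^T$. Then the \emph{polar factor} $PQ^T$ has orthonormal columns and gives equality in~\eqref{duality}. In particular, let $b_i$ be the columns of $B$, and let $u_i$, $i\in J$, be the columns of a polar factor of $B_J\diag(c)$. Then
\begin{equation}\label{polar}
\|B_J\diag(c)\|_*=\sum_{i\in J}c_i\,b_i^Tu_i\leq\|c\|\Big(\sum_{i\in J}(b_i^Tu_i)^2\Big)^{1/2}.
\end{equation}

\subsection{Problem description}

For $U_m\in\RR^{n_m\times k}$, $m=1,\ldots,d$, the objective function is
$$f(U_1,\ldots,U_d)=\sum_{i=1}^k\calA(U_1e_i,\ldots,U_de_i)^2.$$
Let $F_k(\calA)$ be its maximum over all contractions $U_1,\ldots,U_d$. This number is defined for every $k\geq1$. It is nondecreasing in $k$, because zero columns can be appended.

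\begin{Lemma}\label{lm:basic}
If $k\leq n$, then $F_k(\calA)$ is attained at matrices with orthonormal columns. Moreover, $F_k(\calA)=F_k(\calC)$ for every $k$. Consequently,
$$F(\calC)=F_r(\calA)\leq F_n(\calA)=F(\calA).$$
\end{Lemma}

\begin{proof}
Let $k\leq n$, and let $U_m=P\Sigma Q^T$ be the thin SVD of a contraction. The matrix $\Sigma$ is a convex combination of diagonal matrices with entries $\pm1$. Hence $U_m$ is a convex combination of matrices with orthonormal columns. Since $f$ is convex in each argument, we can replace the arguments by such matrices, one at a time, without decreasing $f$. Taking $k=n$ and completing the columns to orthonormal bases, we get $F(\calA)=F_n(\calA)$. Likewise, $F(\calC)=F_r(\calC)$.

By~\eqref{hosvd}, $\calA(x_1,\ldots,x_d)=\calC(Z_1^Tx_1,\ldots,Z_d^Tx_d)$. The map $U\mapsto Z_m^TU$ sends the $n_m\times k$ contractions onto the $r_m\times k$ contractions. Thus $F_k(\calA)=F_k(\calC)$.
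\end{proof}

For $r\leq k\leq n$, the number $F_k(\calA)$ has two interpretations. It is the optimal value of the diagonalization problem after mode $m$ has been compressed to size $\max\{r_m,k\}$, for every $m$. Also, $\|\calA\|^2-F_k(\calA)$ is the smallest squared error of an approximation of $\calA$ by $k$ rank-one terms with orthonormal factors in each mode~\cite{CS09}. Our problem is to bound $F_k(\calA)/F(\calA)$ from below when $k=\kappa r$.

\subsection{Sampling algorithm}

We start from any approximate diagonalization, for instance the output of a Jacobi-type method, and we reduce its $n$ terms to at most $\kappa r$. In modes $2,\ldots,d$ we only select columns. The factor in the first mode is recomputed.

\begin{Algorithm}\label{agm}
\hrule\vspace{1ex}
\emph{Reduction of an approximate diagonalization to at most $\kappa r$ terms}
\vspace{0.5ex}\hrule
\begin{algorithmic}
\State \textbf{Input:} $\calA$, an integer $\kappa\geq1$, and $U_m\in\RR^{n_m\times n}$ with orthonormal columns such that $f(U_1,\ldots,U_d)>0$.
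\State \textbf{Output:} $\widetilde U_1,\ldots,\widetilde U_d$ with orthonormal columns.
\State Set $b_i=\calA(\,\cdot\,,U_2e_i,\ldots,U_de_i)$ and $s_i=b_i^TU_1e_i$ for $i=1,\ldots,n$.
\State Set $B=[b_1,\ldots,b_n]$ and let $q$ be the rank of $B\diag(s)$.
\State Compute the compact SVD $B\diag(s)=PHY$, where $H$ is $q\times q$ and $Y=[y_1,\ldots,y_n]$ has $q$ orthonormal rows.
\For{$l=1,\ldots,\kappa$}
\State Independently draw a $q$-element set $J_l\subseteq\{1,\ldots,n\}$ with probability $\det(Y_{J_l})^2$.
\EndFor
\State Set $J=J_1\cup\cdots\cup J_\kappa$ and $\nu_i=\#\{l : i\in J_l\}$.
\State Set $c_i=s_i\sqrt{\nu_i/\kappa}\,/\|y_i\|$ for $i\in J$.
\State Let $\widetilde U_1$ be a polar factor of $B_J\diag(c)$.
\State Set $\widetilde U_m=(U_m)_J$ for $m=2,\ldots,d$.
\end{algorithmic}
\hrule
\end{Algorithm}

A few comments on Algorithm~\ref{agm} are in order.
\begin{itemize}
\item The vectors $b_i$ lie in the range of $A_{(1)}$. Therefore $q\leq r$ and $|J|\leq\kappa r$.
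\item The probabilities add up to one by the Cauchy--Binet formula. An index with $y_i=0$ is never selected.
\item The distribution of $J_l$ is known as volume sampling~\cite{DRVW06}, or as a projection determinantal process. It can be sampled efficiently, one index at a time~\cite{HKPV06}. Independent repetitions of it were used for least squares problems in~\cite{NM23}.
\end{itemize}

\section{Approximation results}\label{sec:res}

\subsection{The constants $\alpha_\kappa$}

Fix an integer $\kappa\geq1$. For $\ell\geq0$ define
\begin{equation}\label{Lambda}
\Lambda(\ell)=\min_{t>0}\big\{\log(1+\ell t)+\kappa(t-1-\log t)\big\}.
\end{equation}
Note that $0\leq\Lambda(\ell)\leq\log(1+\ell)$. We will pass from logarithms to square roots by the identity
\begin{equation}\label{sqrt}
\sqrt\lambda=\frac1{2\pi}\int_0^\infty\log(1+\ell\lambda)\,\ell^{-3/2}\,d\ell,\qquad\lambda\geq0,
\end{equation}
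which follows by integration by parts.

We also need the Marchenko--Pastur theorem~\cite[Chapter 3]{BS10}. Let $G$ be an $r\times\kappa r$ matrix with independent standard Gaussian entries. As $r\to\infty$, the mean eigenvalue distribution of $GG^T/(\kappa r)$ converges weakly to a compactly supported probability measure $\mu_\kappa$ on $[0,\infty)$. Its Stieltjes transform $\sigma(z)=\int(\lambda-z)^{-1}d\mu_\kappa(\lambda)$ satisfies
\begin{equation}\label{mp}
\sigma(z)\Big(1-\frac1\kappa-z-\frac{z\sigma(z)}\kappa\Big)=1,\qquad z<0.
\end{equation}
The proof below shows that~\eqref{Lambda} is a form of the Verd\'u--Shamai formula~\cite{VS99} for $\int\log(1+\ell\lambda)\,d\mu_\kappa(\lambda)$.

\begin{Lemma}\label{lm:alpha}
The constant~\eqref{alpha} satisfies
$$\alpha_\kappa=\frac1{2\pi}\int_0^\infty\Lambda(\ell)\,\ell^{-3/2}\,d\ell=\int\sqrt\lambda\,d\mu_\kappa(\lambda).$$
\end{Lemma}

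\begin{proof}
Let $\ell>0$. The expression in~\eqref{Lambda} tends to infinity as $t\to0$ and as $t\to\infty$. Its critical points solve
$$\frac{\ell t}{1+\ell t}=\kappa(1-t).$$
The left-hand side increases in $t$ and the right-hand side decreases. Hence the solution is unique, and it depends smoothly on $\ell$. Let $p\in(0,1)$ be the common value of the two sides. Then $t=1-p/\kappa$, and
\begin{equation}\label{param}
\ell=\frac{p}{(1-p)(1-p/\kappa)},\qquad \ell\Lambda'(\ell)=p.
\end{equation}
The first relation is an increasing bijection from $(0,1)$ onto $(0,\infty)$. Two integrations by parts, with vanishing boundary terms, give
$$\frac1{2\pi}\int_0^\infty\Lambda(\ell)\,\ell^{-3/2}\,d\ell=\frac1\pi\int_0^\infty p\,\ell^{-3/2}\,d\ell=\frac2\pi\int_0^1\ell^{-1/2}\,dp=\alpha_\kappa.$$

Next, put $\hat p=\int\frac{\ell\lambda}{1+\ell\lambda}\,d\mu_\kappa(\lambda)$. Then $\sigma(-1/\ell)=\ell(1-\hat p)$, and~\eqref{mp} becomes $\ell(1-\hat p)(1-\hat p/\kappa)=\hat p$. By~\eqref{param}, $\hat p=p=\ell\Lambda'(\ell)$. Since $\Lambda(0)=0$, it follows that $\Lambda(\ell)=\int\log(1+\ell\lambda)\,d\mu_\kappa(\lambda)$. The second equality now follows from~\eqref{sqrt}.
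\end{proof}

\subsection{Approximation theorem}

\begin{Theorem}\label{tm:main}
Let $\calA\neq0$ be a real tensor of order $d\geq3$ with smallest mode rank $r$, and let $\kappa$ be a positive integer. Algorithm~\ref{agm} returns matrices with at most $\kappa r$ columns, and
\begin{equation}\label{expect}
\EE f(\widetilde U_1,\ldots,\widetilde U_d)\geq\alpha_\kappa^2\,f(U_1,\ldots,U_d).
\end{equation}
In particular, $F_{\kappa r}(\calA)\geq\alpha_\kappa^2F(\calA)$, and~\eqref{main} holds.
\end{Theorem}

The essential step is Lemma~\ref{lm:det}, in which volume sampling is compared with independent Poisson sampling. The formula for the mean determinant of a Poisson sample is known, see e.g.\@~\cite{DLM20}. The comparison rests on Lemma~\ref{lm:matrix}, a consequence of an inequality of Fiedler.

\begin{Lemma}\label{lm:matrix}
Let $L,M\in\RR^{q\times q}$ be symmetric positive definite, and let $\ell_1,\ldots,\ell_q$ be the eigenvalues of $L$. Then
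$$e^{\kappa(\tr M-q)}\det(I+LM)\geq(\det M)^\kappa\exp\Big(\sum_{a=1}^q\Lambda(\ell_a)\Big).$$
\end{Lemma}

\begin{proof}
Fiedler's inequality~\cite{Fie71} says that $\det(X+X')\geq\prod_a(\lambda_a+\lambda_a')$ for positive semidefinite matrices $X,X'$ whose eigenvalues $\lambda_a,\lambda_a'$ are both listed in decreasing order. We apply it to $M^{-1}$ and $L$. For a suitable ordering $t_1,\ldots,t_q$ of the eigenvalues of $M$, we obtain
$$\det(I+LM)=\det(M^{-1}+L)\det M\geq\prod_{a=1}^q(1+\ell_at_a).$$
Therefore
$$\log\frac{e^{\kappa(\tr M-q)}\det(I+LM)}{(\det M)^\kappa}\geq\sum_{a=1}^q\big(\log(1+\ell_at_a)+\kappa(t_a-1-\log t_a)\big).$$
By~\eqref{Lambda}, the $a$th term is at least $\Lambda(\ell_a)$.
\end{proof}

\begin{Lemma}\label{lm:det}
Let $Y\in\RR^{q\times n}$ have orthonormal rows, and let $\nu_1,\ldots,\nu_n$ be drawn as in Algorithm~\ref{agm}. For $y_i\neq0$ put $x_i=y_i/\|y_i\|$, and let
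$$W=\frac1\kappa\sum_{y_i\neq0}\nu_i\,x_ix_i^T.$$
Then $\EE\nu_i=\kappa\|y_i\|^2$. Moreover, for every symmetric positive definite $L$ with eigenvalues $\ell_1,\ldots,\ell_q$,
\begin{equation}\label{negmoment}
\EE\,\frac1{\det(I+LW)}\leq\exp\Big(-\sum_{a=1}^q\Lambda(\ell_a)\Big).
\end{equation}
\end{Lemma}

\begin{proof}
We may delete the zero columns of $Y$. For numbers $\psi_i\geq0$ set $M=\sum_i\psi_iy_iy_i^T$. The Cauchy--Binet formula gives
$$\EE\prod_{i\in J_l}\psi_i=\det M.$$
Choosing $\psi_i=0$ and all other $\psi_j=1$, we see that $i\notin J_l$ with probability $\det(I-y_iy_i^T)=1-\|y_i\|^2$. This proves the first assertion. From now on let all $\psi_i>0$, so that $M$ is positive definite. Since the sets $J_l$ are independent,
\begin{equation}\label{gen1}
\EE\prod_i\psi_i^{\nu_i}=(\det M)^\kappa.
\end{equation}

Let $\xi_i$ be independent Poisson variables with means $\kappa\|y_i\|^2$, and put $W'=\frac1\kappa\sum_i\xi_ix_ix_i^T$. Multiplying their joint probabilities by $\prod_i\psi_i^{\xi_i}$ produces independent Poisson variables with means $\kappa\psi_i\|y_i\|^2$, up to the constant factor
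$$\exp\Big(\kappa\sum_i(\psi_i-1)\|y_i\|^2\Big)=e^{\kappa(\tr M-q)}.$$
Each $\xi_i$ enters $I+LW'$ through a matrix of rank one. Thus $\det(I+LW')$ is affine in each $\xi_i$, and its mean under a product distribution is obtained by substituting the means of the $\xi_i$. It follows that
\begin{equation}\label{gen2}
\EE\Big[\det(I+LW')\prod_i\psi_i^{\xi_i}\Big]=e^{\kappa(\tr M-q)}\det(I+LM).
\end{equation}
By~\eqref{gen1}, \eqref{gen2} and Lemma~\ref{lm:matrix}, for all positive $\psi_i$,
\begin{equation}\label{compare}
\exp\Big(\sum_a\Lambda(\ell_a)\Big)\,\EE\prod_i\psi_i^{\nu_i}\leq\EE\Big[\det(I+LW')\prod_i\psi_i^{\xi_i}\Big].
\end{equation}

For $g\in\mathbb{C}^q$ we now choose $\psi_i=\exp(-|g^*L^{1/2}x_i|^2/\kappa)$. Then
$$\prod_i\psi_i^{\nu_i}=\exp(-g^*L^{1/2}WL^{1/2}g).$$
The integral of this function against the complex Gaussian density $\pi^{-q}e^{-\|g\|^2}$ is $1/\det(I+LW)$, as one sees by diagonalizing $L^{1/2}WL^{1/2}$. In the same way, the integral of $\prod_i\psi_i^{\xi_i}$ is $1/\det(I+LW')$. We integrate~\eqref{compare} over $g$. All terms are nonnegative, so integration and expectation can be interchanged. On the right-hand side the two determinants cancel, which leaves $1$. This proves~\eqref{negmoment}.
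\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
Let $f_0=\|s\|^2$ and $\tilde f$ be the values of the objective function at the input and at the output. Write $H=\diag(h_1,\ldots,h_q)$. By~\eqref{duality},
\begin{equation}\label{traceH}
\tr H=\|B\diag(s)\|_*\geq\langle U_1,B\diag(s)\rangle=f_0>0.
\end{equation}
Since $s_ib_i=PHy_i$, the columns of $B_J\diag(c)$ are $\sqrt{\nu_i/\kappa}\,PHx_i$. The columns of $P$ are orthonormal, so~\eqref{sqrt} gives
$$\|B_J\diag(c)\|_*=\tr(HWH)^{1/2}=\frac1{2\pi}\int_0^\infty\log\det(I+\ell H^2W)\,\ell^{-3/2}\,d\ell.$$
Jensen's inequality and Lemma~\ref{lm:det}, with $L=\ell H^2$, yield
$$\EE\log\det(I+\ell H^2W)\geq-\log\EE\,\frac1{\det(I+\ell H^2W)}\geq\sum_{a=1}^q\Lambda(\ell h_a^2).$$
We integrate this inequality and take $\ell h_a^2$ as the new variable in the $a$th term. By Lemma~\ref{lm:alpha} and~\eqref{traceH},
\begin{equation}\label{lower}
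\EE\|B_J\diag(c)\|_*\geq\alpha_\kappa\tr H\geq\alpha_\kappa f_0.
\end{equation}

On the other hand, $\EE\nu_i=\kappa\|y_i\|^2$ implies $\EE\|c\|^2\leq\|s\|^2=f_0$. Relation~\eqref{polar} and the Cauchy--Schwarz inequality then give
$$\EE\|B_J\diag(c)\|_*\leq\EE\big[\|c\|\,\tilde f^{1/2}\big]\leq f_0^{1/2}(\EE\tilde f)^{1/2}.$$
Together with~\eqref{lower}, this proves~\eqref{expect}.

Finally, we apply the algorithm to a global maximizer, for which $f_0=F(\calA)>0$. Every output satisfies $\tilde f\leq F_{\kappa r}(\calA)$, so $F_{\kappa r}(\calA)\geq\alpha_\kappa^2F(\calA)$. For $\kappa=1$, Lemma~\ref{lm:basic} turns this into~\eqref{main}.
\end{proof}

\subsection{Sharpness of the bound}

\begin{Theorem}\label{tm:sharp}
Let $d\geq3$ and $\kappa\geq1$ be integers, and let $\beta>\alpha_\kappa^2$. For every sufficiently large $r$ and $n=r^2$, there is a tensor $\calA\in\RR^{n\times\cdots\times n}$ of order $d$ and multilinear rank $(r,n,\ldots,n)$ such that
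$$F_{\kappa r}(\calA)<\beta F(\calA).$$
\end{Theorem}

We use tensors whose slices along the first mode are diagonal. For $B=[b_1,\ldots,b_n]\in\RR^{n\times n}$ let
$$\calA_B=\sum_{i=1}^nb_i\otimes e_i\otimes\cdots\otimes e_i.$$
If all $b_i\neq0$, the multilinear rank of $\calA_B$ is $(\operatorname{rank}B,n,\ldots,n)$.

\begin{Lemma}\label{lm:slices}
For $d\geq3$ and every $k\geq1$,
$$F_k(\calA_B)=\max_U\sum_{j=1}^k\|B^Tu_j\|_\infty^2=\max_c\|B\diag(c)\|_*^2.$$
Here $U=[u_1,\ldots,u_k]$ ranges over the $n\times k$ contractions, and $c$ ranges over the unit vectors with at most $k$ nonzero entries.
\end{Lemma}

\begin{proof}
We show that each of the three quantities is bounded by the next one, cyclically. Let $v_2,\ldots,v_d$ have norm at most one. There are at least two of them, so $\sum_i|(v_2)_i\cdots(v_d)_i|\leq1$. Hence $|\calA_B(u,v_2,\ldots,v_d)|\leq\|B^Tu\|_\infty$, which gives the first inequality.

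Given $U$, choose $i_j$ with $|b_{i_j}^Tu_j|=\|B^Tu_j\|_\infty$. For a suitable unit vector $t\in\RR^k$, relation~\eqref{duality} gives
$$\Big(\sum_j\|B^Tu_j\|_\infty^2\Big)^{1/2}=\sum_jt_j\,b_{i_j}^Tu_j\leq\|Z\|_*,\qquad Z=[t_1b_{i_1},\ldots,t_kb_{i_k}].$$
Define $c$ by $c_i^2=\sum_{j:\,i_j=i}t_j^2$. This is a unit vector with at most $k$ nonzero entries, and $ZZ^T=B\diag(c)^2B^T$. Thus $\|Z\|_*=\|B\diag(c)\|_*$.

Lastly, let $c$ have support $J$. Take $U_m=I_J$ for $m\geq2$, and let $U_1$ be a polar factor of $(B\diag(c))_J$. Then~\eqref{polar} shows that $\|B\diag(c)\|_*^2\leq F_k(\calA_B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:sharp}]
We use two standard facts~\cite{DS01}. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$. The smallest singular value of a standard Gaussian $r\times n$ matrix is below $\sqrt n-\sqrt r-t$ with probability at most $e^{-t^2/2}$.

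Let $r\geq\kappa$, $k=\kappa r$ and $n=r^2$. Let the first $r$ rows of $B$ have independent standard Gaussian entries, and let its other rows vanish. Almost surely, $\calA_B$ has the required multilinear rank. Take $c=(1,\ldots,1)^T/\sqrt n$ in the formula of Lemma~\ref{lm:slices} for $F_n(\calA_B)$. With probability tending to one,
\begin{equation}\label{fullvalue}
F(\calA_B)^{1/2}\geq\frac{\|B\|_*}{\sqrt n}\geq r\,\frac{\sqrt n-2\sqrt r}{\sqrt n}=(1-o(1))\,r.
\end{equation}

Now fix a set $J$ of $k$ indices and a unit vector $c$ supported in $J$. Put
$$\phi_c(B)=\|B\diag(c)\|_*=\tr\Big(\sum_{i\in J}c_i^2\,b_ib_i^T\Big)^{1/2}.$$
The function $X\mapsto\tr X^{1/2}$ is concave on positive semidefinite matrices. Hence $\EE\phi_c(B)$ is a concave and symmetric function of the numbers $c_i^2$, $i\in J$, and it is largest when they all equal $1/k$. For a standard Gaussian $r\times k$ matrix $G$, this gives
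$$\EE\phi_c(B)\leq\EE\tr(GG^T/k)^{1/2}=(\alpha_\kappa+o(1))\,r.$$
The last equality follows from the Marchenko--Pastur theorem and Lemma~\ref{lm:alpha}. Here $\sqrt\lambda$ is uniformly integrable, because the mean eigenvalue distributions all have first moment one.

The function $\phi_c$ is 1-Lipschitz, since
$$|\phi_c(B)-\phi_c(B')|\leq\sum_i|c_i|\,\|b_i-b_i'\|\leq\|B-B'\|.$$
Fix $0<\epsilon<1$. Then $\phi_c(B)>\EE\phi_c(B)+\epsilon r$ with probability at most $e^{-\epsilon^2r^2/2}$. For every $J$ choose an $\epsilon$-net of the unit sphere of $\RR^J$ with at most $(3/\epsilon)^k$ points. Altogether there are at most $(3n/\epsilon)^k=e^{O(r\log r)}$ points. Thus, with probability tending to one, $\phi_c(B)\leq(\alpha_\kappa+2\epsilon)r$ at all of them.

The map $c\mapsto\phi_c(B)$ is a seminorm on $\RR^J$. Its maximum on the sphere is therefore at most $(1-\epsilon)^{-1}$ times its maximum on the net. By Lemma~\ref{lm:slices}, with probability tending to one,
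$$F_k(\calA_B)^{1/2}\leq\frac{\alpha_\kappa+2\epsilon}{1-\epsilon}\,r.$$
We choose $\epsilon$ so that $(\alpha_\kappa+2\epsilon)/(1-\epsilon)<\sqrt\beta$. A comparison with~\eqref{fullvalue} completes the proof.
\end{proof}

\subsection{A consequence for 2-summing norms}

Let $R:E\to E'$ be a bounded operator between real Banach spaces. Its 2-summing norm computed with $k$ vectors is
$$\pi_2^{(k)}(R)=\sup\Big\{\Big(\sum_{j=1}^k\|RXe_j\|_{E'}^2\Big)^{1/2} : X:\ell_2^k\to E\text{ has operator norm at most }1\Big\}.$$
Its 2-summing norm is $\pi_2(R)=\sup_k\pi_2^{(k)}(R)$. Tomczak-Jaegermann's inequality~\cite{TJ79,TJ89} reads $\pi_2(R)\leq\sqrt2\,\pi_2^{(r)}(R)$ for operators of rank $r$.

\begin{Corollary}\label{cor:summing}
Let $\kappa$ be a positive integer. Every bounded operator $R$ of finite rank $r\geq1$ between real Banach spaces satisfies $\pi_2(R)\leq\alpha_\kappa^{-1}\pi_2^{(\kappa r)}(R)$. In particular,
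$$\pi_2(R)\leq\frac{3\pi}8\,\pi_2^{(r)}(R).$$
These constants cannot be replaced by smaller ones independent of $r$.
\end{Corollary}

\begin{proof}
Let $X:\ell_2^n\to E$ have norm at most one, with $RX\neq0$. Choose functionals $\varphi_i$ of norm one on $E'$ such that $\varphi_i(RXe_i)=\|RXe_i\|_{E'}$. Define $b_i\in\RR^n$ by $b_i^Tu=\varphi_i(RXu)$. Then $B=[b_1,\ldots,b_n]$ has rank at most $r$, and $\|B^Tu\|_\infty\leq\|RXu\|_{E'}$ for all $u$. For the third-order tensor $\calA_B$, Theorem~\ref{tm:main} and Lemma~\ref{lm:slices} give
$$\sum_{i=1}^n\|RXe_i\|_{E'}^2=f(I,I,I)\leq F(\calA_B)\leq\alpha_\kappa^{-2}F_{\kappa r}(\calA_B)\leq\alpha_\kappa^{-2}\,\pi_2^{(\kappa r)}(R)^2.$$
This proves the inequality. For the operator $R=B^T:\ell_2^n\to\ell_\infty^n$, Lemma~\ref{lm:slices} says that $\pi_2^{(k)}(R)^2=F_k(\calA_B)$ for every $k$. Hence the matrices in the proof of Theorem~\ref{tm:sharp} show that the constants are optimal.
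\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that compression already causes a loss for $3\times3\times3$ tensors. Take $\calA_B$ with
$$b_i=\Big(\cos\frac{2\pi i}3,\ \sin\frac{2\pi i}3,\ 0\Big)^T,\qquad i=1,2,3.$$
Its multilinear rank is $(2,3,3)$. For a unit vector $c$, the matrix $B\diag(c)$ has Frobenius norm one and rank at most two. If $\sigma_1,\sigma_2$ are its two largest singular values, then $\|B\diag(c)\|_*^2=1+2\sigma_1\sigma_2\leq2$. Equality holds for $c=(1,1,1)^T/\sqrt3$. If $c$ is supported on two indices $i,j$, then $2\sigma_1\sigma_2=\sqrt3\,|c_ic_j|$. By Lemma~\ref{lm:slices},
$$F(\calA_B)=2,\qquad F(\calC)=1+\frac{\sqrt3}2\approx1.866.$$
Thus every optimal diagonal has three nonzero entries, although the first matricization has rank two.

The second example compares Algorithm~\ref{agm} with the selection of the largest diagonal entries. Let $\calA=\sum_{i=1}^ne_1\otimes e_i\otimes e_i\in\RR^{n\times n\times n}$. Here $r=1$, and $F(\calA)=1$ by Lemma~\ref{lm:slices}. A global maximizer is given by $U_2=U_3=I$ and any orthogonal $U_1$ with first row $(1,\ldots,1)/\sqrt n$. All its diagonal entries equal $1/\sqrt n$, so keeping $k$ of them retains only the fraction $k/n$ of $F(\calA)$. Truncation therefore has no guarantee independent of $n$, even at a global maximizer. From the same input, Algorithm~\ref{agm} with $\kappa=1$ returns a single term with value $1$.

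\section{Symmetric tensors}\label{sec:sym}

In the preceding examples one mode rank is smaller than the others. For a symmetric tensor all mode ranks are equal, so the core is again a cube. The bound~\eqref{main} still applies, with $F$ defined as before by independent transformations in the modes. We show that its right-hand inequality can be strict in this case, too.

\begin{Proposition}\label{prop:sym}
Let $\mathbf 1=(1,\ldots,1)^T\in\RR^n$, $a_i=e_i-\frac1n\mathbf 1$, and
$$\calA=\sum_{i=1}^na_i\otimes a_i\otimes a_i.$$
For all sufficiently large $n$, the tensor $\calA$ has multilinear rank $(n-1,n-1,n-1)$ and $F(\calC)<F(\calA)$.
\end{Proposition}

\begin{proof}
The Gram matrix of the tensors $a_i\otimes a_i$ is $(1-\frac2n)I+\frac1{n^2}\mathbf 1\mathbf 1^T$, which is nonsingular for $n\geq3$. Hence each matricization of $\calA$ has range $\operatorname{span}\{a_i\}=\mathbf 1^\perp$. Every diagonal entry of $\calA$ equals $(1-\frac1n)(1-\frac2n)$, so
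$$F(\calA)\geq n\Big(1-\frac1n\Big)^2\Big(1-\frac2n\Big)^2\geq n-6.$$

The value $F(\calC)$ is the maximum of $\sum_{j=1}^{n-1}\calA(u_j,v_j,w_j)^2$ over three orthonormal bases of $\mathbf 1^\perp$. For $u,v,w\in\mathbf 1^\perp$, H\"older's inequality and the inequality of arithmetic and geometric means give
$$\calA(u,v,w)^2=\Big(\sum_i(e_i^Tu)(e_i^Tv)(e_i^Tw)\Big)^2\leq\frac13\big(\|u\|_3^6+\|v\|_3^6+\|w\|_3^6\big).$$
Therefore $F(\calC)<n-6$ will follow if every orthonormal basis $u_1,\ldots,u_{n-1}$ of $\mathbf 1^\perp$ satisfies
\begin{equation}\label{deficit}
\sum_{j=1}^{n-1}\big(1-\|u_j\|_3^6\big)>5.
\end{equation}

Put $\delta_j=1-\|u_j\|_\infty$. We have
$$\|u_j\|_3^3\leq1-\delta_j\qquad\text{and}\qquad\|u_j\|_3^3\leq(1-\delta_j)^3+(2\delta_j)^{3/2}.$$
By the first bound, the $j$th term in~\eqref{deficit} is at least $\delta_j$. By the second, it is at least $6\delta_j-O(\delta_j^{3/2})$. Hence there is an absolute constant $0<\eta<\frac14$ such that this term is at least $\frac{11}2\delta_j$ whenever $\delta_j\leq\eta$.

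If more than $5/\eta$ indices have $\delta_j>\eta$, then~\eqref{deficit} holds. Otherwise, the set $K=\{j:\delta_j\leq\eta\}$ has at least $n-1-5/\eta$ elements. For $j\in K$, the largest entry of $u_j$ exceeds $\frac34$ in modulus. The rows of $[u_1,\ldots,u_{n-1}]$ have norm at most one, so these entries lie in distinct rows $i_j$. The matrix with columns $a_{i_j}$, $j\in K$, has $|K|-1$ singular values equal to $1$ and one equal to $\sqrt{1-|K|/n}$. By~\eqref{duality},
$$\sum_{j\in K}(1-\delta_j)=\sum_{j\in K}|a_{i_j}^Tu_j|\leq|K|-1+\sqrt{1-|K|/n}.$$
Thus $\sum_{j\in K}\delta_j\geq1-\sqrt{(1+5/\eta)/n}$. For large $n$ this exceeds $\frac{10}{11}$, and~\eqref{deficit} follows.
\end{proof}

The tensor in Proposition~\ref{prop:sym} is orthogonally equivalent to the direct sum of $\calC$ and a zero block of size $1\times1\times1$. Hence $F$ is not additive under direct sums of cubical tensors, although it is for matrices. We do not know the best constant in~\eqref{main} within the class of tensors whose mode ranks are all equal.

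\end{document}
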